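# Manipulation of Nanson's and Baldwin's Rules with Few Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Nanson's and Baldwin's rules are NP-hard for one voter to manipulate, but the known reductions need an unbounded number of other voters. We show that, with unweighted votes and an unbounded number of candidates, two other voters suffice for Nanson's rule and three suffice for Baldwin's. These results hold for every polynomial-time tie-breaking rule, and also when the manipulator breaks ties. Under the latter convention both numbers are optimal unless P = NP: in particular, we give a polynomial algorithm for Baldwin's rule with two other voters. More generally, for fixed numbers $k\ge1$ of manipulators and $n$ of non-manipulators, manipulation is NP-complete for Nanson's rule whenever $n>k$, and for Baldwin's rule whenever $n>2k$.

## Introduction

How large must an electorate be before strategic voting becomes computationally difficult? The question matters whenever a small panel ranks a long list of options. A hardness proof that needs many voters says nothing about such a panel.

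We study this question for the two classical elimination versions of the Borda rule. One voter can manipulate Borda itself in polynomial time (Bartholdi, Tovey, and Trick 1989). Narodytska, Walsh, and Xia (2011) proved that the same problem is NP-complete for Baldwin's and Nanson's rules; see also the journal version (Davies et al. 2014). Their reductions adjust scores by adding many pairs of votes, so the electorate grows with the instance. The closest result we know for a bounded electorate is due to Boehmer, Bredereck, and Peters (2023). With eight given votes, it is NP-complete to decide whether some way of breaking ties elects a given candidate under Baldwin's rule. Manipulation raises a further difficulty, as the reduction does not control one of the few votes.

We determine exactly how many voters are needed. With one manipulator who also resolves ties, our results are as follows.

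| Non-manipulators | 1 | 2 | any fixed $n\ge3$ |
|---|---|---|---|
| Baldwin | trivial | polynomial | NP-complete |
| Nanson | trivial | NP-complete | NP-complete |

The hardness results do not depend on how ties are broken. They extend to any fixed number $k$ of manipulators, for $n>2k$ under Baldwin's rule and for $n>k$ under Nanson's. Thus Nanson's rule is hard to manipulate whenever the coalition is a strict minority.

## Preliminaries

Votes are unweighted linear orders of the candidates. In the *manipulation problem* we are given $n$ *fixed votes* and a candidate $p$, and ask whether $k\ge1$ further votes can make $p$ win. Throughout, $n$ and $k$ are constants and $N=n+k$.

Let $S$ be the set of remaining candidates. A vote gives $c\in S$ one Borda point for each member of $S$ below $c$. The *margin* of $c$ over $d$ is the number of votes preferring $c$ minus the number preferring $d$. The *net score* of $c$ is the sum of its margins over the rest of $S$. It equals twice the difference between the Borda score of $c$ and the average score.

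We use three standard constructions.

**Reversed pairs.** A vote and its reverse change no margin. Our reductions for $(n,k)$ therefore also work for $(n+2,k)$.

**Two-vote orders.** Given two votes, $c$ *dominates* $d$ if both prefer $c$ to $d$. Let $\mathrm{dn}_S(c)$ count the members of $S$ that $c$ dominates, and $\mathrm{up}_S(c)$ those that dominate $c$. The two votes give $c$
$$|S|-1+\mathrm{dn}_S(c)-\mathrm{up}_S(c) \tag{1}$$
points. The domination relations that arise are the partial orders of dimension at most two (Dushnik and Miller 1941). They are closed under *series* composition $B>B'$, where $B$ is above $B'$ in both votes. They are also closed under *parallel* composition $B\parallel B'$, where the two parts appear in opposite orders.

**Balanced sets.** To *balance* a set $B$ over $j\ge2$ votes, group the votes into consecutive pairs, with a final triple if $j$ is odd. Each pair orders $B$ in opposite ways. If $|B|=2a+1$, the triple gives member $i\in\{0,\dots,2a\}$ the scores $(i,i+a,2a-2i)$ when $i\le a$, and $(i,i-a-1,4a+1-2i)$ otherwise. If $|B|=2a$, we delete one member from this construction. Every Borda score within $B$ is then within 2 of $j(|B|-1)/2$. For even $j$, all margins within $B$ are zero.

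## Nanson's and Baldwin's Rules

Both rules recompute Borda scores after every round. Baldwin's (1926) rule removes one candidate of minimum score per round. Nanson's (1882) rule removes all candidates of negative net score, and breaks the tie if all scores are equal. A Condorcet winner, that is, a candidate whose margins are all positive, wins under both rules.

Tie-breaking is *favourable* if the manipulators choose the outcome of each tie. With favourable tie-breaking, manipulation is always possible when $n\le k$. If $n<k$, the manipulators rank $p$ first. If $n=k$, they reverse the fixed votes.

Our reductions map yes-instances to elections with a manipulation that succeeds however ties are broken. They map no-instances to elections in which none succeeds, even with favourable tie-breaking. Theorems 1 and 3 therefore hold for favourable tie-breaking and for every polynomial-time tie-breaking rule. Membership in NP is immediate in each case.

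## Manipulation of Baldwin's Rule

We begin with hardness, and then show that one manipulator cannot be given a smaller hard electorate when tie-breaking is favourable.

**Theorem 1.** *For all fixed $k\ge1$ and $n>2k$, manipulation of Baldwin's rule is NP-complete.*

**Proof:** We may assume $n=2k+g$ with $g\in\{1,2\}$. We reduce from SET COVER (Karp 1972): given sets $E_1,\dots,E_t$ with union $\{1,\dots,u\}$ and $1\le q\le t$, do some $q$ of them cover every element?

*Candidates.* There are $p$, five *closing* candidates named $1,\dots,5$, and a set $O$ made of disjoint blocks. Put $\lambda=6k$. For $i\le t$ and $j\le u$, block $T_{ij}$ has size $\lambda(1+[j\in E_i]-[j-1\in E_i])$, where brackets denote indicators. Thus
$$\sum_{l\le j}|T_{il}|=\lambda(j+[j\in E_i]). \tag{2}$$
Write $T_i=\bigcup_jT_{ij}$ and $T^j=\bigcup_iT_{ij}$. Let $\tau_j=\sum_{l\le j}|T^l|$, which is at least $\lambda(qj+1)$. Put $\tau=\tau_u$, $\Delta=g\tau+\lambda$ and $W=(q+2)\Delta$. The other blocks are as follows.

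| Block | Size |
|---|---|
| $A_1,\dots,A_t$ and $R$ | $W$ each |
| $H_1,\dots,H_u$ | $(q+1)W$ each |
| $D$ | $2(t+1)W$ |
| $Z$ | $(t-q+1)W$ |
| $P_0$ | $W+g\tau$ |
| $P_j$, $1\le j\le u$ | $g(\tau_j-\lambda(qj+1))$ |

The letters $A,T,H,P$ denote the corresponding unions. Eliminating $A_i$ will select $E_i$. Block $H_j$ tests whether $j$ is covered, and $R$ tests the size of the cover.

*Votes.* We first give the $n$ fixed votes on $O\cup\{p\}$.

- There are $g$ *clock* votes, which agree inside each listed block. From worst to best they read
$$A,\ p,\ T^1,\ H_1,\ \dots,\ T^u,\ H_u,\ R,\ D,\ Z,\ P,$$
except that the first clock vote moves $Z$ to just below $R$.
- Two votes rank $p$ last and realize on $O$ the parallel composition of
$$P_0>\big((T_1>A_1)\parallel\dots\parallel(T_t>A_t)\big)>R,\qquad P_j>H_j\ \ (1\le j\le u),\qquad Z>D.$$
Each named set is an antichain. The quantities $\mathrm{dn}$ and $\mathrm{up}$ refer to these two votes.
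- The other $2(k-1)$ votes rank $p$ last and form reversed pairs on $O$.

We substitute these $n$ orders, in any way, for the symbol $*$ in the following $n$ patterns, written from best to worst.

- If $g=1$, take $(1\,2\,3\,4\,5\,*)$, $(*\,1\,5\,4\,3\,2)$ and $(5\,4\,3\,2*1)$.
- If $g=2$, take $(1\,2\,3\,4\,5\,*)$, $(*\,5\,4\,3\,2\,1)$, $(3\,4\,5\,1\,2\,*)$ and $(*\,5\,2\,4\,1\,3)$.
- In both cases, add $k-1$ copies of the pair $(1\,2\,3\,4\,5\,*)$, $(*\,5\,4\,3\,2\,1)$.

Suppose $p$ remains, and let $S$ be the remaining part of $O$. By (1), the fixed votes give $c\in S$ exactly
$$n+k(|S|-1)+\varphi_S(c) \tag{3}$$
more points than $p$, where
$$\varphi_S(c)=\rho_S(c)+\mathrm{dn}_S(c)-\mathrm{up}_S(c).$$
For $c\notin A$, the term $\rho_S(c)$ counts the members of $S\setminus A$ below $c$, summed over the clock votes. For $c\in A$ we have $-g(tW+1)\le\rho_S(c)<0$.

*From a cover to a manipulation.* Let $I$ index a cover with $|I|=q$. Write $A_I=\bigcup_{i\in I}A_i$ and $T_I=\bigcup_{i\in I}T_i$. Every manipulator votes $p\succ1\succ\dots\succ5\succ O$, ordering $O$ from worst to best as
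$$A_I,\quad T_I\cup H,\quad R,\quad T\setminus T_I,\quad D,\quad A\setminus A_I,\quad Z,\quad P.$$
Each of these eight parts is in clock order. Let $z_S(c)$ count the members of $S$ below $c$ in this vote, and let $b$ be the lowest member of $S$.

We claim that if $p$ and all closing candidates remain, $S\not\subseteq A$, and $\varphi_S(b)\le0$, then the next candidate eliminated is some $c\in S$ with
$$\varphi_S(c)+kz_S(c)\le0. \tag{4}$$

First let $S=\{o\}$ with $o\notin A$. For $k=1$, the net scores of $(o,p,1,\dots,5)$ are $(-6,0,6,0,0,0,0)$ if $g=1$, and $(-2,2,0,0,0,0,0)$ if $g=2$. Each further manipulator, together with one further pair of fixed votes, adds $-4$ to $o$ and at least $-4$ to everyone else. So $o$ is strictly lowest.

Now enlarge $S$. By (3), the Borda score of $b$ minus that of $p$ is $n-6k+\varphi_S(b)$, which is at most its value for $S=\{o\}$. Each added candidate gives every closing candidate at least $k+g$ points, and gives $p$ at most $k+g$. Hence $b$ stays strictly below $p$ and all closing candidates. The scores of the members of $S$ differ from $\varphi_S+kz_S$ by a common constant, and the claim follows.

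We show by induction on the rounds that the hypotheses of the claim hold until $O$ is exhausted. Two facts follow from (4) in the earlier rounds.

- Members of $D\cup Z\cup P$ always have $\varphi_S\ge0$, so each leaves only when it is $b$. In particular, the last member of $O$ to leave lies in $P$.
- Members of $A$ have $\varphi_S\ge-g(tW+1)-\tau-|P_0|>-|D|$. So $A\setminus A_I$ stays intact as long as $D$ does.

Everything that the manipulators rank below $b$ has gone. This gives the following cases.

- If $b\in A$, then $\varphi_S(b)\le W-|P_0|\le0$.
- If $b\in T_i$, then $\rho_S(b)\le g\tau$, and either $A_i$ or $R$ has gone. So $\varphi_S(b)\le g\tau+W-|P_0|=0$.
- If $b\in H_j$, then (2) gives $\rho_S(b)\le|P_j|$, since $I$ covers $j$. So $\varphi_S(b)\le0$.
- If $b\in R$, then $\varphi_S(b)=(g-1)|T\cap S|+|Z|-(t-q)W-|P_0|\le0$.
- If $b\in D$, then $\varphi_S(b)=|Z|-|Z|=0$.
- If $b\in Z\cup P$, all three terms of $\varphi_S(b)$ vanish.

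Thus all of $O$ is eliminated first. If $(n,k)\ne(3,1)$, then $p$ is now a Condorcet winner. If $(n,k)=(3,1)$ and $j\ge1$ of the candidates $2,\dots,5$ remain, each has net score $-2$, while $p$ has $2$ and candidate 1 has $2j-2$. So $2,\dots,5$ leave next, and $p$ then beats candidate 1.

*From a manipulation to a cover.* Suppose $p$ wins. The manipulators can give $p$ at most $k(|S|+5)$ more points than any other candidate. By (3), every $c\in O$ therefore satisfies
$$\varphi_S(c)\le6k-n<\lambda \tag{5}$$
when it is eliminated.

While $R$ is intact, members of $D\cup P$ have $\varphi\ge|R|\ge\lambda$. While $D$ is intact, members of $Z$ have $\varphi\ge|D|\ge\lambda$. Hence $D$, $Z$ and $P$ are intact when the first member $r$ of $R$ is eliminated. Let $S$ be the remaining part of $O$ in that round. Then
$$\lambda>\varphi_S(r)\ge|H\cap S|+|Z|-|A\cap S|-|P_0|,$$
which rearranges to
$$|H\cap S|+|A\setminus S|<qW+\Delta. \tag{6}$$

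Let $I$ be the set of $i$ for which $T_i$ has already lost a member. Applying (5) to that member shows that fewer than $\Delta$ members of $A_i$ remained when it left. Since $(q+1)(W-\Delta)=qW+\Delta$, inequality (6) gives $|I|\le q$.

Inequality (6) also shows that each $H_j$ has already lost a member. If $I$ did not cover $j$, then by (2) this member would have left with
$$\varphi\ge g(\tau_j-\lambda qj)-|P_j|=g\lambda,$$
contrary to (5). So $I$ is a cover. $\Box$

With two fixed votes, the outcome turns on a configuration of at most six candidates.

**Theorem 2.** *With two fixed votes, one manipulator and favourable tie-breaking, we can decide in polynomial time whether Baldwin's rule can be manipulated to elect $p$, and find such a vote if one exists.*

**Proof:** Domination refers to the fixed votes $V_1,V_2$. Let $U$ be the set of candidates that dominate $p$. By (1), each round removes a minimizer of
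$$h_S(c)=\mathrm{dn}_S(c)-\mathrm{up}_S(c)+z_S(c),$$
where $z_S(c)$ is the score given by the manipulator.

*Case 1: some undominated candidate $c$ is outside $U$.* Then $p$ can win. If $c=p$, ranking $p$ first makes it a Condorcet winner. Otherwise, vote $p\succ c$ followed by the rest in the order of $V_1$. While $|S|\ge3$, both $p$ and $c$ have $h_S\ge1$. The manipulator's lowest candidate dominates at most $p$, so it has $h_S\le1$. We can therefore keep $p$ and $c$ until the last round, which $p$ wins.

For the other cases we need an observation.

(†) *If an undominated $u\in U$ is eliminated from a set $S$ containing $p$, then $u$ fails to dominate some member of $S\setminus U$.*

Otherwise $h_S(u)\ge|S\setminus U|$. Choose $c\in S$, equal to or dominated by $p$, that dominates nobody in $S$. Then $h_S(c)\le-|S\cap U|+|S|-1<h_S(u)$, a contradiction.

*Case 2: some member of $U$ dominates every candidate outside $U$.* Then some undominated member of $U$ does so. By (†), $p$ cannot win.

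*Case 3: neither of the above holds.* Let $X$ and $Y$ be the first choices of $V_1$ and $V_2$. They are undominated, so they lie in $U$. Let $r$ and $\ell$ be the highest candidates outside $U$ in $V_1$ and $V_2$ respectively. As Case 2 fails, no member of $U$ is both above $r$ in $V_1$ and above $\ell$ in $V_2$. Consequently,
$$V_1:\ X\succ r\succ Y\succ p\succ\ell,\qquad V_2:\ Y\succ\ell\succ X\succ p\succ r.$$
Let $I_j$ be the set of candidates strictly between $X$ and $Y$ in $V_j$. We prove that $p$ can win exactly when at least one of $I_1\cup\{p\}$ and $I_2\cup\{p\}$ is not an antichain.

Suppose one of them is not an antichain. Up to exchanging $V_1$ and $V_2$, we can choose a candidate $w$ in one of two ways.

(i) Suppose $I_1\cup I_2$ meets $U$, say in $I_2$. Let $w\in I_2$ be the highest member of $U\setminus\{Y\}$ in $V_2$. We may assume that $w$ is below $r$ in $V_1$. If it is not, the highest member of $U\setminus\{X\}$ in $V_1$ is above $r$, so it lies in $I_1$ and is below $\ell$ in $V_2$, and we exchange the votes. Put $\alpha=[w\text{ dominates }\ell]$ and $\beta=[Y\text{ dominates }w]$.

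(ii) Otherwise, every member of $I_1\cup I_2$ is incomparable with $p$. We may then assume that some $w\in I_2$ dominates another member of $I_2$. We use that member as $\ell$, which preserves the displayed orders.

The manipulator ranks $p\succ\ell\succ r\succ w\succ Y\succ X$ on top. The other candidates, the *outsiders*, follow in the order of $V_1$. With only the top six present, their values of $h$ in the listed order are
$$\text{(i) }(2,\,3-\alpha,\,2,\,3+\alpha-\beta,\,3+\beta,\,2),\qquad\text{(ii) }(3,2,2,2,4,2).$$
All are at least 2. An outsider adds 1 to $z$ and at most 1 to $\mathrm{up}$, so it lowers none of them.

Each outsider dominates at most two of the six. In (i), it dominates none of $X,Y,w$, and not both $\ell$ and $r$. In (ii), an outsider in $I_2$ can dominate only $w$ and $\ell$, and any other outsider only $p$ and $r$. The lowest remaining outsider dominates no other remaining outsider, so it has $h\le2$. We can therefore eliminate all outsiders, and then $X$.

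The values for $(p,\ell,r,w,Y)$ are now
$$\text{(i) }(2,\,2-\alpha,\,2,\,2+\alpha-\beta,\,2+\beta),\qquad\text{(ii) }(3,1,2,1,3).$$
In (i) with $(\alpha,\beta)=(0,1)$, eliminate $w$. Then $(p,\ell,r,Y)$ have values $(2,1,1,2)$, and we eliminate $\ell$. In all other situations, eliminate $\ell$. Then $(p,r,w,Y)$ have values $(1,2,2-\beta,1+\beta)$ in (i) and $(2,2,0,2)$ in (ii), and we eliminate whichever of $w,Y$ is a minimizer. We are left with $p$, $r$ and a member of $U$, all of value 1. Eliminate the member of $U$. Finally $p$ beats $r$.

Conversely, suppose both sets are antichains and $p$ wins. By symmetry, assume $X$ is eliminated before $Y$, from a set $S$. By (†) applied to $Y$, the set $S$ contains some $r'\in I_1$. Let $B$ be the set of members of $S$ dominated by $X$. Then $p,r'\in B$ and $h_S(X)\ge|B|$.

Let $c$ be the manipulator's lowest candidate in $S\setminus\{X,Y\}$. We have $z_S(c)\le2$ and $c\in I_2\cup B$.

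- If $c\in I_2$, it is dominated by $Y$ and dominates only members of $B\setminus\{p,r'\}$.
- If $c\in B\cap I_1$, it is dominated by $X$ and dominates only members of $B\setminus\{p,c\}$.
- If $c\in B\setminus I_1$, it is dominated by both $X$ and $Y$ and dominates only members of $B\setminus\{c\}$.

Each possibility gives $h_S(c)\le|B|-1$, so $X$ cannot be eliminated. This is a contradiction.

All the tests and constructions above take polynomial time. $\Box$

## Manipulation of Nanson's Rule

Nanson's rule has no corresponding easy case. By adding reversed pairs, we may assume throughout this section that $g=n-k\in\{1,2\}$.

Let $s_S(c)$ be the Borda score of $c$ from the fixed votes. Its *depth* $d_S(c)$ is the number of members of $S$ above it, summed over the manipulators' votes. Candidate $c$ survives a round exactly when
$$d_S(c)\le s_S(c)-\tfrac g2(|S|-1). \tag{7}$$
We call the right side the *allowance* of $c$. We first show that, even with so few votes, we can shift the allowances in two rounds by chosen amounts and then count the survivors.

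A *core* consists of a set $Q$ containing $p$, a list of $n$ votes on $Q$ that rank $p$ first, integer multiples $\alpha_1,\alpha_2$ of $g/2$, and a target $\gamma\in\{1,\dots,|Q|\}$. A *play* consists of $k$ votes on $Q$ and sets $Q=Q_1\supseteq Q_2\supseteq Q_3\ni p$ such that, for $t=1,2$, every $c\in Q_{t+1}$ has depth $d_{Q_t}(c)$ at most its *deadline*
$$\delta_t(c)=s_{Q_t}(c)-\tfrac g2(|Q_t|-1)+\alpha_t.$$
The play is *exact* if $Q_{t+1}$ contains every member of $Q_t$ that meets its deadline.

**Lemma 1.** *Given a core, we can construct $n$ fixed votes, in time polynomial in $\eta=|Q|+\lceil|\alpha_1|+|\alpha_2|\rceil$, with the following properties.*

*(a) If some exact play ranks $p$ first in all $k$ votes and has $|Q_3|\ge\gamma$, the manipulators can make $p$ the sole survivor.*

*(b) If the manipulators can make $p$ win, some play has $|Q_3|\ge\gamma$. If equality holds in this play, its $k$ votes all rank $p$ above the rest of $Q_3$.*

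**Proof:** We add a *frame* with blocks $H_t,U_t$ for $t=1,2,3$, and a block $K$. If $g=1$, then $K$ is empty. If $g=2$, then $|K|=|Q|+1$. The fixed votes, which order $Q$ as in the core, are
$$\begin{aligned}
V_1&:\ H_3\succ K\succ U_3\succ U_2\succ H_2\succ U_1\succ Q\succ H_1,\\
V_2&:\ K\succ U_3\succ U_2\succ U_1\succ Q\succ H_3\succ H_2\succ H_1,\\
V_3,\dots,V_n&:\ U_3\succ U_2\succ U_1\succ Q\succ H_3\succ K\succ H_2\succ H_1.
\end{aligned}$$
The manipulators' *intended* votes have the form
$$Q\succ H_3\succ K\succ U_3\succ H_2\succ U_2\succ H_1\succ U_1.$$

Balance each frame block $B$ over the fixed votes followed by the intended votes. The fixed votes then consist of complete pairs, possibly together with a single vote or two votes of the triple. Put $\nu=(n+1)/2$. Summed over the fixed votes, a member of $B$ has at most $\nu|B|+2$ members of $B$ below it, and at most that many above it.

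The numbers $N/g\ge2$ and $\kappa=(N-2)/g\ge1$ are integers. Define
$$h_3=4,\quad u_3=4\kappa,\quad h_2=7\kappa,\quad u_2=7\kappa^2,\quad h_1=h_3+u_3+u_2,\quad u_1=Nh_1/g.$$
Start with $|H_t|=h_tM$ and $|U_t|=u_tM$, where $M$ is chosen below. Let
$$\Phi_t=K\cup\bigcup_{j\ge t}(H_j\cup U_j).$$

A frame candidate contributes the same amount to the allowance of every member of $Q$. This amount is $-g/2$ for the $U$ blocks, $N/2$ for $H_1$, and $(N-2)/2$ for $H_2$ and $H_3$. When $K$ is nonempty, its members contribute $n-3\ge0$. The contributions of $H_t$ and $U_t$ cancel. By changing $|U_3|,|U_2|,|U_1|$ in turn by $O(\eta)$, we make the total contribution of $\Phi_t$ exactly $\alpha_t$, where
$$\alpha_3=-(n-g/2)(\gamma-1).$$

Below, we estimate quantities for frame candidates in units of $M$, omitting errors $O(\eta/M)$ whose constants depend only on $n$. The resulting comparisons are all strict. They therefore hold exactly when $M$ is a sufficiently large constant multiple of $\eta$.

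(a) The manipulators cast the intended votes, ordering $Q$ as in the play. The margins of row blocks over column blocks are as follows.

| | $H_3$ | $U_3$ | $H_2$ | $U_2$ | $H_1$ | $U_1$ |
|---|---|---|---|---|---|---|
| $K$ | $2-N$ | $2$ | $N$ | $2$ | $N$ | $2$ |
| $H_3$ | | $2-g$ | $N$ | $2-g$ | $N$ | $2-g$ |
| $U_3$ | | | $N$ | $N$ | $N$ | $N$ |
| $H_2$ | | | | $-g$ | $N$ | $2-g$ |
| $U_2$ | | | | | $N$ | $N$ |
| $H_1$ | | | | | | $-g$ |

In round 1, the net scores are

- at least $N(h_2-h_3)>0$ in $K\cup H_3\cup U_3$;
- at least $N(h_1-h_3-u_3)-gu_2=(N-g)u_2>0$ in $H_2\cup U_2$;
- at most $gh_1-N(u_2+u_3)<0$ in $H_1\cup U_1$.

In round 2, the first bound still holds, and the net scores in $H_2\cup U_2$ are at most $gh_2-Nu_3<0$. So the frame in round $t$ is $\Phi_t$ for $t=1,2,3$. As $Q$ is on top of the manipulators' votes, (7) shows that its remaining part is $Q_t$.

In round 3, $p$ has depth 0 and allowance $(n-g/2)(|Q_3|-\gamma)\ge0$, so it survives. All of $U_3$ is eliminated: the net score of a member is $-h_3M+O(\eta)$ if $g=1$, and exactly $2|Q_3|-2|K|$ if $g=2$.

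Now $p$ has margin $N$ over the rest of $Q$, margin $N-2$ over $H_3$, and margin $N-4$ over $K$. It is a Condorcet winner unless $N=4$. If $N=4$, members of $H_3$ had net score $2|K|-2|Q_3|>0$ in round 3, so they remain. In round 4, $p$ has positive net score and any remaining member of $K$ has net score $-2|H_3|$. After that round, $p$ is a Condorcet winner.

(b) Take any successful votes. We regard a round in which all scores tie as eliminating nobody. By (7), a candidate is certain to leave if it has fewer than $g(|S|-1)/2$ candidates below it, summed over the fixed votes. It is certain to survive if the corresponding number above it is less than $g(|S|-1)/2$. With frames $\Phi_1$ and $\Phi_2$, this threshold is respectively
$$\theta_1=nh_1+\theta_2,\qquad\theta_2=(n-1)(h_2+h_3).$$

In round 1, all of $H_1$ leaves, since $\nu h_1<\theta_1$. All of $U_2\cup U_3$ survives, since $n(h_3+u_3+u_2)<\theta_1$.

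The frame in round 2 can thus differ from $\Phi_2$ only by extra members of $U_1$ and missing members of $H_2\cup H_3\cup K$. Its contribution to allowances in $Q$ is at most $\alpha_2$, and each difference outside $K$ costs at least $1/2$. Since $p$ survives round 2, there are only $O(\eta)$ differences.

We may therefore use the threshold $\theta_2$ in round 2. All of $U_3$ survives, since
$$h_3+\nu u_3=4+2(n+1)\kappa<(n-1)(7\kappa+4)=\theta_2.$$
All of $H_2$ leaves, since $\nu h_2<\theta_2$. For $n\ge3$ this follows from $\nu\le n-1$, and for $n=2$ it reads $10.5<11$.

So the frame in round 3 differs from $\Phi_3$ only by extra members of $U_1\cup U_2$ and missing members of $H_3\cup K$. It contributes at most $\alpha_3$. Restricting the manipulators' votes and the surviving sets to $Q$ gives a play, as restriction cannot increase depths. Since $p$ survives round 3,
$$d_{Q_3}(p)\le(n-g/2)(|Q_3|-\gamma).$$
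This proves both assertions of (b). $\Box$

**Theorem 3.** *For all fixed $n>k\ge1$, manipulation of Nanson's rule is NP-complete.*

**Proof:** We construct one core for $(n,k)=(2,1)$ and another for $n\ge3$, and apply Lemma 1. Both have $Q=\{p\}\cup A\cup T\cup F$. The members of $A$ that survive round 1 encode a solution, and $T$ tests this solution in round 2.

The set $F$ consists of *fillers*. We balance $F$ over the $n$ fixed votes and the $k$ votes of the exact play that we construct. In each fixed vote, a prescribed number of the lowest fillers are interleaved with $A\cup T$. The others lie directly below $p$. Neither these numbers nor $\alpha_t-g|F|/2$ will depend on $|F|$.

Within $F$, a filler's score from the fixed votes exceeds its depth by at least $g(|F|-1)/2-2$. So in our exact play, while $F$ is intact, its deadline exceeds its depth by at least
$$\tfrac g2(|F|-1)-2-(k+1)|Q\setminus F|-\big|\alpha_t-\tfrac g2|F|\big|.$$
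For a polynomially large $F$ this is positive. All fillers then survive both rounds of that play, and so does $p$, which is above them in every vote.

**Two fixed votes.** We reduce from PERMUTATION SUM, which is strongly NP-complete (Yu, Hoogeveen, and Lenstra 2004). Given integers $X_1,\dots,X_q\in[2,2q]$ with sum $r^*=q(q+1)$, it asks for permutations $\sigma,\pi$ of $\{1,\dots,q\}$ with $\sigma(i)+\pi(i)=X_i$ for all $i$.

Put $\Lambda=2q^2$ and $L_i=\Lambda+2q(i+3)$. Build a forest as follows. For each $i$, take a root $b_i$ with children $x_i$ and $y_i$, each of which has $q$ leaves as children. These $\Lambda$ leaves form $A$. Add a root $c_j$ for each
$$j\in\{2q+1,\dots,L_q\}\setminus\{L_1,\dots,L_q\}.$$
The nodes $x_i,y_i,b_i,c_j$ form $T$, so $|T|=L_q$. Give these nodes the following numbers of additional *placeholder* leaves.

| $x_i$ | $y_i$ | $b_i$ | $c_j$ |
|---|---|---|---|
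| $\Lambda+1$ | $\Lambda+q+1$ | $L_i-X_i-\Lambda-q-4$ | $\Lambda+j$ |

All these numbers are nonnegative. By series and parallel composition, there are two votes in which each node dominates exactly its descendants. In each vote, replace the placeholders by the lowest fillers of that vote. Set $\gamma=|Q\setminus A|$.

Suppose $Q_t$ contains $Q\setminus A$ and $r$ members of $A$. By (1), the deadline of a node of $A\cup T$ is its number of remaining descendants (including placeholders), minus its number of ancestors, plus $r/2$, plus a constant that we control through $\alpha_t$.

Choose $\alpha_1$ so that $\delta_1(a)=L_q+r^*$ for all $a\in A$. Members of $T$ then have larger first deadlines. Let $\sigma_i$ and $\pi_i$ count the children of $x_i$ and $y_i$ in $A\cap Q_2$. Choose $\alpha_2$ so that, when $Q_2\supseteq Q\setminus A$, the second deadlines are $(r-r^*)/2$ plus the following values.

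| $x_i$ | $y_i$ | $b_i$ | $c_j$ | $a\in A$ |
|---|---|---|---|---|
| $\sigma_i$ | $q+\pi_i$ | $L_i+\sigma_i+\pi_i-X_i$ | $j$ | $-\Lambda-2$ |

Suppose $\sigma,\pi$ solve the instance. The manipulator ranks $p$ first, and places $x_i,y_i,b_i,c_j$ at depths $\sigma(i),q+\pi(i),L_i,j$ respectively. Next come $r^*$ members of $A$, namely $\sigma(i)$ children of each $x_i$ and $\pi(i)$ children of each $y_i$. The rest of $A$ follows, and then $F$. In the exact play, round 1 removes only the rest of $A$. Every member of $T$ meets its second deadline, so $|Q_3|\ge\gamma$.

Conversely, take a play given by Lemma 1(b). At most $\Lambda$ candidates are missing from $Q_2$, and each deletion raises a deadline by at most $1/2$. Comparing with $Q_2=Q$, every $a\in A\cap Q_2$ has
$$\delta_2(a)\le-\Lambda-2+(\Lambda-r^*)/2+\Lambda/2<0.$$
Hence $Q_3=Q\setminus A$. The table of deadlines applies, and the manipulator ranks $p$ above $T$.

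Consider depths in $Q_2$. The $r$ surviving members of $A$ have depth at most $L_q+r^*$, by their first deadlines. Members of $T$ have depth at most
$$L_q+2q-2+(\Lambda-r^*)/2\le L_q+r^*,$$
and so does $p$. These $1+L_q+r$ depths are distinct and nonnegative. Therefore $r\le r^*$.

It follows that $x_i$ has depth at most $\sigma_i\le q$, so the $x_i$ occupy depths $1,\dots,q$. Likewise $y_i$ has depth at most $q+\pi_i\le2q$, so the $y_i$ occupy depths $q+1,\dots,2q$. Since $\sum_i(\sigma_i+\pi_i)=r\le q(q+1)$, each $x_i$ has depth exactly $\sigma_i$ and each $y_i$ exactly $q+\pi_i$. Thus $(\sigma_i)$ and $(\pi_i)$ are permutations, and $r=r^*$.

Suppose $\sigma_i+\pi_i<X_i$ for some $i$. Consider all the $x$ and $y$ nodes, the $c_j$ with $j<L_i$, and $b_1,\dots,b_i$. These $L_i$ candidates all have depths in $\{1,\dots,L_i-1\}$, which is impossible. So $\sigma_i+\pi_i\ge X_i$ for every $i$, and summing gives equality throughout.

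**Three or more fixed votes.** We reduce from FEEDBACK ARC SET (Karp 1972) in its complementary form. Given a loopless digraph on $\{1,\dots,v\}$ with $e$ arcs, and $1\le e_0\le e$, is there an acyclic set of $e_0$ arcs?

Let $J=Ce$, where $C$ is a sufficiently large even constant. The constants in $O(e)$ below depend only on $n$, and not on $C$. The set $A$ consists of blocks $A_0,\dots,A_v$ of size $2vJ$ each. The set $T$ has one candidate $t_{ij}$ for each arc $(i,j)$. Put $\Lambda=n|A|$ and $r^*=(v+1)vJ$. Fix an order of $A$ with $A_0$ lowest, then $A_1$, and so on. The votes of the core are as follows.

- Vote 1 uses this order, with $t_{ij}$ between $A_{i-1}$ and $A_i$.
- Vote 2 reverses the order of $A$, with $t_{ij}$ between $A_j$ and $A_{j-1}$. It has $n-2$ fillers directly above each member of $A$.
- Votes $3,\dots,n$ have $A$ at the bottom, in the fixed order. Of these, only vote 3 interleaves fillers with $T$. It does so in such a way that the numbers of fillers below $t_{ij}$ in votes 2 and 3 sum to $\Lambda+(j-i)vJ$.

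The last requirement can be met because this sum is at least $(n-1)|A|$, while vote 2 supplies at most $(n-2)|A|$.

Every $a\in A$ has $s_Q(a)-(n-1)(|A|-1)\in[0,2e]$, and every $t\in T$ has $s_Q(t)\ge(n-1)|A|$. Put $\mu=\max(1,k/2)$ and $\beta=\mu r^*+k(e+1)+2$. Choose $\alpha_1$ so that
$$\delta_1(c)=s_Q(c)-(n-1)(|A|-1)+\beta.$$
First deadlines then lie in $[\beta,\beta+2e]$ on $A$, and are at least $\beta$ on $T$. Finally, set
$$\alpha_2=\tfrac g2|F|-(n-1-\tfrac g2)r^*-\Lambda-\tfrac J2,\qquad\gamma=1+|F|+e_0.$$

For a play, let $r=|A\cap Q_2|$ and
$$y_i=|(A_0\cup\dots\cup A_{i-1})\cap Q_2|-ivJ.$$
Suppose at most $e$ fillers are missing from $Q_2$. Counting the candidates below $t_{ij}$ gives $s_{Q_2}(t_{ij})=y_i-y_j+(n-1)r+\Lambda+O(e)$. Hence
$$\delta_2(t_{ij})=y_i-y_j-\tfrac J2+(n-1-\tfrac g2)(r-r^*)+O(e). \tag{8}$$

Suppose there is an acyclic set of $e_0$ arcs. Number the vertices by $\pi(i)\in\{0,\dots,v-1\}$ so that $\pi(i)>\pi(j)$ on these arcs. Choose $r^*$ members of $A$ so that $y_i=\pi(i)J$ for all $i$. This requires between $0$ and $2vJ$ members of each block.

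The manipulators rank $p$, then $T$, then the chosen members of $A$, then $F$, and then the rest of $A$. If $k\ge2$, they balance the chosen members over their $k$ votes. These members and all of $T$ have depth at most $\beta$, so they survive round 1. The rest of $A$ has depth at least $k|F|$, and leaves when $F$ is large. In round 2, members of $T$ have depth at most $ke$. By (8), the $e_0$ selected arcs have deadlines at least $J/2-O(e)\ge ke$. So $|Q_3|\ge\gamma$.

Conversely, take a play with $|Q_3|\ge\gamma$. Then $|Q_2|-1\ge|F|$, so every $a\in A\cap Q_2$ has
$$\delta_2(a)\le(n-1)|A|+2e-\Lambda<0.$$
Therefore $Q_3$ contains at least $e_0$ members of $T$ and misses at most $e$ fillers, and (8) applies.

Among any $r\ge1$ candidates, one has depth at least $\mu(r-1)$. This is immediate for $k=1$, and follows by averaging for $k\ge2$. The first deadlines thus give $r\le r^*+O(e)$. Each $t_{ij}\in Q_3$ has a nonnegative second deadline, so (8) gives
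$$y_i-y_j\ge J/2-O(e)>0.$$
The corresponding arcs form an acyclic set of size at least $e_0$. $\Box$

## Other Related Work

Davies et al. (2011) and Betzler, Niedermeier, and Woeginger (2011) proved that Borda is NP-hard for two manipulators, the latter with only three fixed votes. We take the use of PERMUTATION SUM in manipulation from Davies et al. In their reduction each manipulator supplies one permutation, whereas here a single vote supplies both.

Davies, Narodytska, and Walsh (2012) studied manipulation of other elimination rules. Mattei, Narodytska, and Walsh (2014) proved that control by tie-breaking is NP-complete for Baldwin's rule, the result that Boehmer, Bredereck, and Peters (2023) strengthened to eight voters. Bachmeier et al. (2019) developed methods for building majority relations from few votes, including the use of two votes to realize a partial order. Peters (2026) and Madarasi (2026) showed that Kemeny aggregation is NP-hard with three voters.

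## Conclusions

One manipulator already faces an NP-complete problem in a three-voter election under Nanson's rule, and in a four-voter election under Baldwin's rule. With favourable tie-breaking, these are the smallest hard electorates unless P = NP. Under the same convention, Nanson's rule is now classified for all fixed $n$ and $k\ge1$: manipulation is NP-complete if $n>k$ and always possible otherwise.

Two questions about Baldwin's rule remain. What is the complexity for coalitions with $k\ge2$ and $k<n\le2k$? And does Theorem 2 still hold when ties follow a fixed priority order?

## References

Bachmeier, G.; Brandt, F.; Geist, C.; Harrenstein, P.; Kardel, K.; Peters, D.; and Seedig, H. G. 2019. $k$-Majority digraphs and the hardness of voting with a constant number of voters. *Journal of Computer and System Sciences* 105:130–157.

Baldwin, J. M. 1926. The technique of the Nanson preferential majority system of election. *Proceedings of the Royal Society of Victoria* 39:42–52.

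Bartholdi, J.; Tovey, C.; and Trick, M. 1989. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6(3):227–241.

Betzler, N.; Niedermeier, R.; and Woeginger, G. J. 2011. Unweighted coalitional manipulation under the Borda rule is NP-hard. In *Proc. IJCAI*.

Boehmer, N.; Bredereck, R.; and Peters, D. 2023. Rank aggregation using scoring rules. In *Proc. AAAI*. arXiv:2209.08856.

Davies, J.; Katsirelos, G.; Narodytska, N.; and Walsh, T. 2011. Complexity of and algorithms for Borda manipulation. In *Proc. AAAI*. arXiv:1105.5667.

Davies, J.; Katsirelos, G.; Narodytska, N.; Walsh, T.; and Xia, L. 2014. Complexity of and algorithms for the manipulation of Borda, Nanson's and Baldwin's voting rules. *Artificial Intelligence* 217:20–42.

Davies, J.; Narodytska, N.; and Walsh, T. 2012. Eliminating the weakest link: Making manipulation intractable? In *Proc. AAAI*. arXiv:1204.3918.

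Dushnik, B., and Miller, E. W. 1941. Partially ordered sets. *American Journal of Mathematics* 63(3):600–610.

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.

Madarasi, P. 2026. The complexity of Kemeny aggregation with three rankings. arXiv:2607.28588.

Mattei, N.; Narodytska, N.; and Walsh, T. 2014. How hard is it to control an election by breaking ties? In *Proc. ECAI*. arXiv:1304.6174.

Nanson, E. J. 1882. Methods of election. *Transactions and Proceedings of the Royal Society of Victoria* 19:197–240.

Narodytska, N.; Walsh, T.; and Xia, L. 2011. Manipulation of Nanson's and Baldwin's rules. In *Proc. AAAI*. arXiv:1106.5312.

Peters, D. 2026. Kemeny rank aggregation is NP-hard for three voters. arXiv:2607.25540.

Yu, W.; Hoogeveen, H.; and Lenstra, J. K. 2004. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *Journal of Scheduling* 7(5):333–348.
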